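# OPTIMAL GLOBAL $L^p$ RATES FOR STOCHASTIC INVERSE PROBLEMS WITH ESTIMATED DENSITIES

Claude

*Autonomous unpublished manuscript*

In data-consistent inversion, an initial density on $n$ parameters is updated by the ratio of two densities on $d$ quantities of interest (QoI), both of which are usually estimated. Convergence of the estimates in $L^p$ is known to give convergence of the update. For $p>1$, however, a rate has been available only after a set of small probability is discarded. This work gives rates on the whole parameter space. For an arbitrary QoI map, we identify a sharp modulus of stability under weaker hypotheses than were previously needed for convergence. For an initial density bounded above and below on a polytope, we prove Hölder stability with the optimal exponent $(k+1)/(pk+1)$, where $k=n-d$. This covers all scalar Lipschitz maps, all subanalytic Lipschitz maps, and all maps of class $C^{4k+4}$, with critical points allowed. For vector-valued maps, smoothness $1+k/2$ is the threshold for any exponent better than $1/p$.

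**KEY WORDS:** *uncertainty quantification, data-consistent inversion, push-forward density, Hölder stability, optimal rates, quantitative Sard theorem*

## 1. INTRODUCTION

Many tasks in uncertainty quantification ask for a distribution on the inputs of a model that explains the variability seen in its outputs. The densities that enter such an inverse problem are rarely known in closed form and must be estimated from samples. This paper determines how much of the estimation error reaches the solution when errors are measured in $L^p$.

Data-consistent inversion (DCI) seeks a measure on parameters whose push-forward under a quantity of interest (QoI) map is a given observed measure. Its density-based solution, derived by disintegration in [5] and anticipated in [21], reweights an initial density by the ratio of the observed and predicted densities. The goal differs from that of Bayesian inversion, where the posterior typically concentrates at one parameter as data accumulate. In DCI the target is an entire density, so the error must be studied in a function space.

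Stability in total variation was proved in [5], and $L^p$ convergence for approximate QoI maps in [7]. Weak continuity is studied in [22], and Wasserstein estimates for related problems appear in [2,18]. The closest work is that of Butler, Spence, Wildey, and Yen [6], who show that $L^p$ convergence of the observed or predicted density implies $L^p$ convergence of the updated density. Their rates hold in an "almost" sense, that is, outside a set of small probability and with a constant depending on that set. They also give an example in which the rate on the whole space is strictly slower. They do not determine the size of this loss.

We determine it here. First, we replace the almost-sense statements by a sharp global estimate that holds for every QoI map. Second, for broad classes of maps $Q:\Lambda\subset\mathbb R^n\to\mathbb R^d$, we show that an $L^p$ error $\varepsilon$ in the data space produces an $L^p(\Lambda)$ error of order at most

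$$\varepsilon^{(k+1)/(pk+1)},\qquad k=n-d,$$

and that this exponent is optimal. Third, we show that vector-valued maps need a number of derivatives proportional to $k$.

The rate rests on the geometric inequality $|Q^{-1}(E)|\ge c|E|^{k+1}$ for $E\subset Q(\Lambda)$, which limits how often a push-forward density can be small. For scalar maps it is a classical consequence of isoperimetry (cf. [4]). For $1<d<n$ we have not found it in the literature. Work on analytic and polynomial push-forwards [14,17] bounds densities from above, and continuous maps can have small fibers over most of their image [1]. Our proofs use Yomdin's method of piecewise polynomial approximation [23,24]. Our counterexample adapts Kaufman's singular map [16], whose Hölder versions were studied by Bates [3].

Section 2 recalls DCI and the known $L^p$ theory. Section 3 gives the modulus of stability, Section 4 the optimal rates, and Section 5 the smoothness threshold. Examples and conclusions follow in Sections 6 and 7, and the proofs are collected in the appendices.

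## 2. DATA-CONSISTENT INVERSION

Let $\Lambda\subset\mathbb R^n$ be a Borel set, $Q:\Lambda\to\mathbb R^d$ a Borel map, and $\mathcal D=Q(\Lambda)$. Densities are taken with respect to Lebesgue measure, written $|\cdot|$. Throughout, $1<p<\infty$.

**Definition 2.1.** A probability measure on $\Lambda$ solves the stochastic inverse problem for an observed measure $\mathbb P_{\rm obs}$ if its push-forward under $Q$ is $\mathbb P_{\rm obs}$.

### 2.1 Density-Based Solutions

Fix an initial density $\pi_{\rm init}$ on $\Lambda$. We assume that its push-forward $\mathbb P_{\rm pred}$ has a density $\pi_{\rm pred}$ and that $\mathbb P_{\rm obs}$ has a density $\pi_{\rm obs}$. We also make the usual predictability assumption.

**Assumption 1.** For some $C>0$, we have $\pi_{\rm obs}\le C\pi_{\rm pred}$ almost everywhere.

**Definition 2.2.** The updated density is $\pi_{\rm up}(\lambda)=\pi_{\rm init}(\lambda)\,r(Q(\lambda))$, where $r=\pi_{\rm obs}/\pi_{\rm pred}$ and $0/0=0$.

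This density solves the stochastic inverse problem [5].

### 2.2 Convergence in an Almost Sense

A rate holds *in the almost sense* if, for each $\delta>0$, it holds outside a set to which the limiting measure gives probability less than $\delta$. The following summarizes Theorems 15–18 of [6].

**Theorem 1 (Almost-Sense Rates [6]).** *Let $\pi_{\rm init}\in L^\infty(\Lambda)$ and let Assumption 1 hold. Replace $\pi_{\rm obs}$ or $\pi_{\rm pred}$ by a sequence of densities converging to it in $L^p(\mathcal D)$. Suppose that the resulting pairs eventually satisfy Assumption 1 with a common constant. Then the updated densities converge in $L^p(\Lambda)$, and an almost-sense rate on $\mathcal D$ gives the same almost-sense rate on $\Lambda$.*

### 2.3 Updates from Arbitrary Approximations

Density estimates need not inherit predictability. We avoid assuming that they do by truncating the ratio, a device familiar from importance sampling [15].

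**Definition 2.3.** For finite, nonnegative Borel functions $\widetilde\pi_{\rm obs}$ and $\widetilde\pi_{\rm pred}$, set

$$\widetilde r=\min\{C,\ \widetilde\pi_{\rm obs}/\widetilde\pi_{\rm pred}\},\qquad \widetilde\pi_{\rm up}(\lambda)=\pi_{\rm init}(\lambda)\,\widetilde r(Q(\lambda)),$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. The data error in $L^s$ is

$$\varepsilon_s=\|\widetilde\pi_{\rm obs}-\pi_{\rm obs}\|_{L^s(\mathcal D)}+C\,\|\widetilde\pi_{\rm pred}-\pi_{\rm pred}\|_{L^s(\mathcal D)}.$$

Under the hypotheses of Theorem 1 we may take $C$ so large that the truncation is eventually inactive. Our results therefore apply to the approximate updates of [6].

## 3. STABILITY AND CONVERGENCE ON THE WHOLE PARAMETER SPACE

The error is governed by two measures on the data space.

**Definition 3.1.** For $\pi_{\rm init}\in L^p(\Lambda)$ and Borel $E\subset\mathbb R^d$, let

$$\mu_p(E)=\int_{Q^{-1}(E)}\pi_{\rm init}^p\,d\lambda,\qquad \nu_p(E)=\int_E\pi_{\rm pred}^p\,dq.$$

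The modulus of stability is

$$\Omega_p(\varepsilon)=\sup\{\mu_p(E)^{1/p}:\ \nu_p(E)\le\varepsilon^p\}.$$

If $\nu_p(E)=0$, then $\pi_{\rm init}=0$ a.e. on $Q^{-1}(E)$. Hence the derivative $w=d\mu_p/d\nu_p$ exists.

**Theorem 2 (Global Stability in $L^p$).** *Let $\pi_{\rm init}\in L^p(\Lambda)$ and let Assumption 1 hold. Then all approximations in Definition 2.3 satisfy*

$$\|\widetilde\pi_{\rm up}-\pi_{\rm up}\|_{L^p(\Lambda)}\le C\,\Omega_p(\varepsilon_p/C).$$

*As $\varepsilon\to0$ we have $\Omega_p(\varepsilon)\to0$, and $\Omega_p(\varepsilon)=O(\varepsilon)$ if and only if $w\in L^\infty(\nu_p)$.*

*Proof.* This is shown in Appendix A.1. □

The bound is attained up to a constant whenever $r$ stays away from $0$ and $C$.

**Theorem 3 (Sharpness of the Modulus).** *Suppose also that $c\le r\le C-c$ a.e. on $\{\pi_{\rm pred}>0\}$, for some $c>0$. Then, for each $\varepsilon>0$,*

$$\sup\|\widetilde\pi_{\rm up}-\pi_{\rm up}\|_{L^p(\Lambda)}\ge\frac{c^2}{2C}\,\Omega_p(\varepsilon/C),$$

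*where the supremum is over probability densities with $\widetilde\pi_{\rm obs}\le C\widetilde\pi_{\rm pred}$ and $\varepsilon_p\le\varepsilon$. This remains true if only the observed density, or only the predicted density, is perturbed.*

*Proof.* This is shown in Appendix A.2. □

**Remark 4.** *Theorem 2 contains the convergence statement of Theorem 1 and allows unbounded initial densities. The almost-sense rates also follow from its proof. By (A.1), if $w\le u$ on $F\subset\mathcal D$, then the error on $Q^{-1}(F)$ is at most $u^{1/p}$ times the data error on $F$. Moreover, $\mathbb P_{\rm obs}(w>u)\to0$ as $u\to\infty$.*

## 4. OPTIMAL RATES OF CONVERGENCE IN $L^p$

The modulus involves the predicted density, which is usually unknown. We now bound it using only the dimensions and the regularity of $Q$.

**Assumption 2.** The set $\Lambda$ is a polytope, meaning a finite union of closed $n$-simplices, such as a box. The map $Q$ is Lipschitz, and $M^{-1}\le\pi_{\rm init}\le M$ on $\Lambda$ for some $M$.

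Put $k=n-d$, which is nonnegative because $\pi_{\rm pred}$ exists. For $\alpha\ge1$, let $l=\lceil\alpha\rceil-1$. We write $Q\in C^\alpha$ if $Q$ extends to $\mathbb R^n$ with bounded derivatives up to order $l$, those of order $l$ being $(\alpha-l)$-Hölder.

### 4.1 A Preimage Inequality

**Definition 4.1.** The map $Q$ satisfies the preimage inequality with exponent $\gamma\in[0,1]$ if, for some $K_0$,

$$|E|\le K_0\,|Q^{-1}(E)|^\gamma\qquad\text{for all Borel }E\subset Q(\Lambda).\tag{1}$$

**Theorem 5 (From Preimages to Rates).** *Under Assumptions 1 and 2, inequality (1) implies*

$$\|\widetilde\pi_{\rm up}-\pi_{\rm up}\|_{L^p(\Lambda)}\le K\,\varepsilon_p^{\,1/(p-(p-1)\gamma)},$$

*where $K$ depends only on $K_0,\gamma,p,C,M$.*

*Proof.* This is shown in Appendix B.1. □

Since $\mathcal D$ is bounded, $\gamma=0$ is always admissible. It gives the baseline exponent $1/p$, which can also be obtained by optimizing the cutoff in the proof of [6, Theorem 15]. The next theorem is what allows us to go further.

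**Theorem 6 (Preimage Inequality).** *Let $\Lambda$ be a polytope and $Q:\Lambda\to\mathbb R^d$ a Lipschitz map, with $k=n-d\ge0$. Then (1) holds with $\gamma=1/(k+1)$ in each of the following cases:*

*(a) $d=1$ or $d=n$;*

*(b) the graph of $Q$ is subanalytic;*

*(c) $Q\in C^{4k+4}$.*

*In (a) and (c), $K_0$ depends only on $\Lambda$, $d$, and the Lipschitz constant or $C^{4k+4}$ norm of $Q$, respectively.*

*Proof.* This is shown in Appendices B.2–B.4. □

Case (b) includes maps analytic near $\Lambda$, continuous piecewise polynomial surrogates, and ReLU networks. None of the cases requires a lower bound on the Jacobian.

### 4.2 Rates of Convergence

We can now state the main result.

**Theorem 7 (Optimal Global Rate).** *Let Assumptions 1 and 2 hold, and let $Q$ satisfy (a), (b), or (c). There is a constant $K$ such that all approximations in Definition 2.3 satisfy*

$$\|\widetilde\pi_{\rm up}-\pi_{\rm up}\|_{L^p(\Lambda)}\le K\,\varepsilon_p^{\,(k+1)/(pk+1)}.\tag{2}$$

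*For every $n\ge d\ge1$ and every $p$, the exponent cannot be increased, even for a linear map and the uniform density on a cube.*

*Proof.* This is shown in Appendix B.5. □

**Remark 8.** *The estimate is deterministic and its right side is concave in $\varepsilon_p$. By Jensen's inequality, any nonnegative density estimators with $\mathbb E\,\varepsilon_p=O(\rho_N)$ give an expected error $O(\rho_N^{(k+1)/(pk+1)})$ on all of $\Lambda$.*

Control of the data error in a stronger norm reduces the loss and can remove it.

**Theorem 9 (Rates from Stronger Data Norms).** *In the setting of Theorem 7, let $k\ge1$, $p\le s\le\infty$, and*

$$\theta_s=\frac{k+1}{p\,(k+1/s)}.$$

*If $\theta_s\ne1$, then $\|\widetilde\pi_{\rm up}-\pi_{\rm up}\|_{L^p(\Lambda)}\le K\varepsilon_s^{\min\{1,\theta_s\}}$ for some $K$ independent of the approximations. This exponent is also optimal.*

*Proof.* This is shown in Appendix B.6. □

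## 5. STABILITY AND THE SMOOTHNESS OF THE QOI MAP

Lipschitz continuity suffices in Theorem 7 when there is one QoI. With two or more, the amount of smoothness needed grows with $k$.

**Theorem 10 (Smoothness Threshold).** *Let $d\ge2$ and $k\ge1$.*

*(i) If $\alpha>1+k/2$, there is $\theta=\theta(n,d,\alpha,p)>1/p$ with the following property. Under Assumptions 1 and 2, every $Q\in C^\alpha$ admits an estimate $\|\widetilde\pi_{\rm up}-\pi_{\rm up}\|_{L^p(\Lambda)}\le K\varepsilon_p^\theta$.*

*(ii) If $1\le\alpha<1+k/2$, there is a problem satisfying Assumptions 1 and 2, with $Q\in C^\alpha$ and the uniform initial density on $[0,1]^n$, for which no such estimate holds with $\theta>1/p$.*

*Proof.* This is shown in Appendix C. □

**Remark 11.** *The value $1+k/2$ is also the classical threshold for the points where $\operatorname{rank}DQ\le d-2$ to have a null image; see [12, §3.4] and [3,23]. For general maps with $d\ge2$, we do not determine the best exponent in the range $1+k/2\le\alpha<4k+4$.*

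## 6. EXAMPLES

Both examples can be computed in closed form.

### 6.1 A Linear Gaussian Problem

Let $\pi_{\rm init}$ be the density of $\mathcal N(0,\Sigma)$ on $\mathbb R^n$, and let $Q(\lambda)=A\lambda$ with $A$ surjective. Both $\mu_p$ and $\nu_p$ are multiples of $\mathcal N(0,A\Sigma A^T/p)$, so $w$ is constant. By Theorem 2, every $L^p$ rate transfers to the whole parameter space without loss.

### 6.2 The Global Rate in an Almost-Sense Example

#### 6.2.1 DCI Setup

We revisit [6, Section 6.2]. The initial density is uniform on $[0,1]^2$, $Q(\lambda)=\lambda_1+\lambda_2$, and $\pi_{\rm obs}(q)=4\min\{q,1-q\}$ on $[0,1]$. Thus $k=1$, $C=4$, and $\pi_{\rm pred}(q)=\min\{q,2-q\}$. The $N$th approximation of $\pi_{\rm pred}$ equals $q+1/N$ on $[0,1)$ and $(1-2/N)(2-q)$ on $[1,2]$, so $\varepsilon_\infty=8/N$.

#### 6.2.2 Rates of Convergence

Theorem 9 gives the global rate $N^{-1}$ for $p<2$ and $N^{-2/p}$ for $p>2$. The latter is exact. On $[0,1]$ we have $r-\widetilde r=r/(1+Nq)$, and the substitution $u=Nq$ with dominated convergence gives

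$$\|\widetilde\pi_{\rm up}-\pi_{\rm up}\|_{L^p(\Lambda)}^p=\int_0^1\frac{r(q)^p\,q}{(1+Nq)^p}\,dq\sim\frac{4^p}{(p-1)(p-2)}\,N^{-2}.$$

For $p=4$, where [6] reports a numerical order near $N^{-0.65}$, the asymptotic order is therefore $N^{-1/2}$.

## 7. CONCLUSIONS

We have removed the exceptional set from the $L^p$ rates for DCI. The global error is controlled by the modulus $\Omega_p$, which is sharp up to constants when the ratio stays away from its bounds. On a polytope with an initial density bounded above and below, the optimal exponent is $(k+1)/(pk+1)$ for scalar, subanalytic, and sufficiently smooth Lipschitz maps. For vector-valued maps, order $k$ derivatives are both necessary and sufficient for this exponent. Whether it already holds for every $\alpha>1+k/2$ remains open.

## APPENDIX A. PROOFS OF THE GLOBAL STABILITY RESULTS

### A.1 Proof of Theorem 2: Global Stability in $L^p$

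We bound the error by $C\Omega_p(\varepsilon_p/C)$ using a pointwise estimate and the bathtub principle [19, Theorem 1.14].

*Proof.* Write $\Delta_o=\widetilde\pi_{\rm obs}-\pi_{\rm obs}$, $\Delta_p=\widetilde\pi_{\rm pred}-\pi_{\rm pred}$, and $e=|\Delta_o|+C|\Delta_p|$. Where the truncation is inactive, $\widetilde\pi_{\rm obs}=\widetilde r\,\widetilde\pi_{\rm pred}$, so

$$\pi_{\rm pred}(\widetilde r-r)=\Delta_o-\widetilde r\Delta_p.$$

Where it is active, $\widetilde\pi_{\rm obs}>C\widetilde\pi_{\rm pred}$, so $0\le\pi_{\rm pred}(C-r)\le\Delta_o-C\Delta_p$. Hence, a.e. on $\{\pi_{\rm pred}>0\}$,

$$|\widetilde r-r|\le\min\{C,\ e/\pi_{\rm pred}\}.\tag{A.1}$$

Let $\phi=|\widetilde r-r|^p/C^p$ and $b=(\varepsilon_p/C)^p$. Then $0\le\phi\le1$ and $\int\phi\,d\nu_p\le b$, while the $p$th power of the error is $C^p\int\phi\,d\mu_p$. It suffices to find $E$ with $\nu_p(E)\le b$ and $\mu_p(E)\ge\int\phi\,d\mu_p$.

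The case $b=0$ is trivial. If $\nu_p(w>0)\le b$, take $E=\{w>0\}$. Otherwise, note that $\nu_p$ is nonatomic and $\nu_p(w\ge u)<\infty$ for $u>0$. There are therefore $u>0$ and $E$ with $\{w>u\}\subset E\subset\{w\ge u\}$ and $\nu_p(E)=b$. Integrating $(1_E-\phi)(w-u)\ge0$ gives

$$\mu_p(E)-\int\phi\,d\mu_p\ge u\Big(b-\int\phi\,d\nu_p\Big)\ge0.$$

For the remaining claims, observe that $\Omega_p(\varepsilon)^p\le u\varepsilon^p+\mu_p(w>u)$ for all $u>0$. Since $\mu_p$ is finite, $\Omega_p(\varepsilon)\to0$, and $\Omega_p(\varepsilon)=O(\varepsilon)$ if $w$ is bounded. If $\nu_p(w>u)>0$, then subsets of $\{w>u\}$ give $\Omega_p(\varepsilon)\ge u^{1/p}\varepsilon$ for all small $\varepsilon$. This proves the converse. □

### A.2 Proof of Theorem 3: Sharpness of the Modulus

Each set that competes in the definition of $\Omega_p$ yields an admissible perturbation.

*Proof.* Let $\nu_p(E)\le(\varepsilon/C)^p$. Split $E$ into sets $E^\pm$ of equal predicted probability, and put $\chi=1_{E^+}-1_{E^-}$.

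The function

$$\widetilde\pi_{\rm obs}=\pi_{\rm obs}+c\chi\pi_{\rm pred}\tag{A.2}$$

is a probability density bounded by $C\pi_{\rm pred}$. It gives $\varepsilon_p=c\,\nu_p(E)^{1/p}\le\varepsilon$ and an error equal to $c\,\mu_p(E)^{1/p}$.

Alternatively, let $\widetilde\pi_{\rm pred}=(1+c\chi/C)\pi_{\rm pred}$. This is a probability density with the same $\varepsilon_p$. The new ratio $r/(1+c\chi/C)$ is at most $C$, and on $E$ it differs from $r$ by at least $c^2/(2C)$. The error is thus at least $c^2\mu_p(E)^{1/p}/(2C)$. In each case, take the supremum over $E$. □

## APPENDIX B. PROOFS OF THE OPTIMAL RATES

Below, $\lesssim$ hides constants that do not depend on the sets, scales, or approximations involved. We write $B(q,\tau)$ for a closed ball and $J_P=\det(DP\,DP^T)^{1/2}$.

### B.1 Proof of Theorem 5: From Preimages to Rates

By Theorem 2, it is enough to bound $\Omega_p$.

*Proof.* Let $E\subset\mathcal D$ satisfy $\nu_p(E)\le\varepsilon^p$, and put $a=\mathbb P_{\rm pred}(E)$. Then $|Q^{-1}(E)|\le Ma$. Hölder's inequality and (1) give

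$$a\le\varepsilon|E|^{1-1/p}\le\varepsilon\,(K_0M^\gamma a^\gamma)^{1-1/p}.$$

Thus $a^{1/p}\lesssim\varepsilon^{1/(p-(p-1)\gamma)}$. Finally, $\mu_p(E)\le M^{p-1}a$. □

### B.2 Three Lemmas

The first lemma is the classical scalar case.

**Lemma B.1.** *Let $Y\subset\mathbb R^m$ be a closed cube and $g:Y\to\mathbb R$ an $L$-Lipschitz function. Every Borel $E\subset g(Y)$ satisfies $|E|\le K_mL\,|g^{-1}(E)|^{1/m}$, where $K_m$ depends only on $m$.*

*Proof.* By inner regularity, assume that $E$ is compact. Put $A=g^{-1}(E)$ and $f(x)=|E\cap(-\infty,g(x)]|$. Then $f$ is $L$-Lipschitz, is locally constant off $A$, and has oscillation $|E|$. If $f_Y$ denotes its mean, the potential estimate for convex domains [13, Lemma 7.16] gives

$$|f(x)-f_Y|\lesssim\int_Y\frac{|\nabla f(y)|}{|x-y|^{m-1}}\,dy\le L\int_A\frac{dy}{|x-y|^{m-1}}\lesssim L|A|^{1/m}.$$

The last step holds because, for given $|A|$, the integral is largest when $A$ is a ball centered at $x$. □

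The next lemma converts a lower bound on averages of a push-forward into a lower bound on its density. "Definable" refers to the structure $\mathbb R_{\rm an,exp}$. This class contains all globally subanalytic sets, in particular all semialgebraic and all compact subanalytic sets, and is closed under first-order constructions. We use three published facts.

- **(F1)** The members of a definable family have a uniformly bounded number of connected components [10,11].
- **(F2)** For a globally subanalytic family of bounded sets $Y_a\subset\mathbb R^n$, the function $a\mapsto|Y_a|$ is definable [9]; see also [8].
- **(F3)** Let $\mu$ be a finite Borel measure on $\mathbb R^d$, let $t>0$, and put $\varrho(q)=\liminf_{u\downarrow0}\mu(B(q,u))/|B(q,u)|$. If $\varrho\le t$ on $E$, then $\mu(E)\le t|E|$. If $\varrho\ge t$ on $E$, then $\mu(E)\ge t|E|$ [20, Lemma 2.13].

**Lemma B.2.** *Consider a globally subanalytic family of triples $(U,P,S)$, with $U\subset\mathbb R^n$ bounded, $P:U\to\mathbb R^d$, and $S\subset\mathbb R^d$. There is a constant $K$, depending only on the family, with the following property. Suppose that $S$ lies in a cube of side $R$, that $0<\tau\le R$ and $t>0$, and that*

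$$|P^{-1}(B(q,\tau))|\ge2t\,|B(q,\tau)|\qquad\text{for all }q\in S.$$

*Then there is a Borel set $X$ with $|X|\le K\tau R^{d-1}$ such that $|P^{-1}(E)|\ge t|E|$ for every Borel $E\subset(S+[-\tau,\tau]^d)\setminus X$.*

*Proof.* Let $\varrho$ be as in (F3) for the measure $\mu(E)=|P^{-1}(E)|$, and put $X_0=\{q\in S:\varrho(q)<t\}$. With $S_0=S$ and coordinate vectors $e_1,\dots,e_d$, define

$$X_i=\{q:\ q+[-\tau,\tau]e_i\subset X_{i-1}\},\qquad S_i=S_{i-1}+[-\tau,\tau]e_i.$$

By (F2), these sets form definable families, with $t$ and $\tau$ among the parameters. By (F1), each meets every line in a uniformly bounded number of intervals. On a line parallel to $e_i$, the $i$th operation changes the length of each interval by at most $2\tau$. Fubini's theorem gives

$$|X_{i-1}\setminus X_i|+|S_i\setminus S_{i-1}|\lesssim\tau R^{d-1}.$$

If $q\in X_d$, then $q\in S$ and $B(q,\tau)\subset X_0$. By (F3), this contradicts the hypothesis. So $X_d$ is empty, and $X=X_0\cup(S_d\setminus S)$ has the required measure. Since $\varrho\ge t$ on $S_d\setminus X$, (F3) completes the proof. □

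The third lemma is a form of Yomdin's estimate for near-critical values [23,24].

**Lemma B.3.** *Let $P:\mathbb R^m\to\mathbb R^d$ be a polynomial map of degree at most $l$, where $m\ge d$, and let $B$ be a box with sides at most $\rho$. Then*

$$|P(\{z\in B:J_P(z)\le\eta\})|\le K(m,d,l)\,\eta\rho^d.$$

*Proof.* By semialgebraic choice [10], the set $\{z\in B:J_P\le\eta\}$ has a subset $\Gamma$ that $P$ maps bijectively onto its image. As $P$, $B$, and $\eta$ vary, these subsets can be taken from one semialgebraic family. Since $\dim\Gamma\le d$, almost every affine subspace of codimension $d$ meets $\Gamma$ in finitely many points, and by (F1) in boundedly many. The Cauchy–Crofton formula gives $\mathcal H^d(\Gamma)\lesssim\rho^d$. The tangential Jacobian of $P$ on $\Gamma$ is at most $J_P\le\eta$, so the area formula proves the claim. □

### B.3 Proof of Theorem 6: Reductions and Cases (a), (b)

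We prove (1) with $\gamma=1/(k+1)$, beginning with a reduction to the cube.

*Proof.* Every point of a simplex has a relative neighborhood that is a parallelepiped contained in the simplex. To see this, omit one positive barycentric coordinate and take a small box in the others. By compactness, $\Lambda$ is a finite union of parallelepipeds $\Lambda_i$. Since $|E|\le\sum_i|E\cap Q(\Lambda_i)|$, an affine change of variables reduces (1) to the case $\Lambda=[0,1]^n$. By scaling $Q$, we may assume that its relevant norm is at most one.

If $d=n$, then $|E|=|Q(Q^{-1}(E))|\le|Q^{-1}(E)|$. If $d=1$, apply Lemma B.1. This proves (a), and from now on $k\ge1$.

It suffices to find, for each sufficiently small $h>0$, a Borel set $X_h$ such that

$$|X_h|\lesssim h,\qquad |Q^{-1}(E)|\gtrsim h^k|E|\quad\text{for all Borel }E\subset Q(\Lambda)\setminus X_h.\tag{B.1}$$

Indeed, every Borel $E\subset Q(\Lambda)$ then satisfies $|E|\lesssim h+h^{-k}|Q^{-1}(E)|$. This extends to all $h\le1$ because $Q(\Lambda)$ is bounded. Take $h=|Q^{-1}(E)|^{1/(k+1)}$, or let $h\to0$ if this number is zero.

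In case (b), for $q=Q(x)$, the preimage of $B(q,h)$ contains $\Lambda\cap B(x,h)$, which has measure $\gtrsim h^n$. Lemma B.2 for the single triple $(\Lambda,Q,Q(\Lambda))$, with $\tau=h$ and $t\asymp h^k$, gives (B.1). □

### B.4 Proof of Theorem 6: Case (c)

We establish (B.1) by replacing $Q$ with a polynomial on each small cube. Every cube contributes an exceptional set, so each contribution must be smaller than the argument for (b) would give. The gain comes from directions in the kernel of the derivative, along which a displacement $\sqrt\tau$ changes the value by only $O(\tau)$. Few such directions are available near a low-dimensional face of $\Lambda$, but few cubes lie there.

*Proof.* All constants depend only on $n$ and $d$, and $h$ is sufficiently small.

**Step 1: a cover adapted to the faces.** For $0\le m\le n$, set

$$j_m=\min\{k,\max\{0,m-d+1\}\},\qquad \tau_m=h^{2k/(2k-j_m)},$$

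so that $\tau_m^{k-j_m/2}=h^k$. Let $\rho_m$ be the largest power of $1/2$ not exceeding $\tau_m^{1/(2k+2)}$. Then $\rho_m$ is nonincreasing in $m$.

Call a coordinate *free* for a closed dyadic cube in $\Lambda$ if the corresponding edge contains neither $0$ nor $1$. Let $\mathcal B_m$ consist of the dyadic cubes of side $\rho_m$ with exactly $m$ free coordinates. Then $\#\mathcal B_m\lesssim\rho_m^{-m}$.

These families cover $\Lambda$. Given $x$, choose nested dyadic cubes containing $x$, of sides $\rho_0,\dots,\rho_n$. Their numbers of free coordinates satisfy $f_0\le\dots\le f_n\le n$. The least $m$ with $f_m\le m$ has $f_m=m$.

In Steps 2–4, fix $B_0\in\mathcal B_m$ and drop the index $m$. Let $B$ be the box of points of $\Lambda$ within sup-norm distance $\rho$ of $B_0$, and put

$$U=\{z\in B:\operatorname{dist}(z,\partial B)\ge\tau\}.$$

Let $P$ be the Taylor polynomial of $Q$ of degree $4k+3$ at the center of $B_0$. On $B$,

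$$|Q-P|\lesssim\rho^{4k+4}\le\tau^2,\qquad |DQ-DP|\lesssim\rho^{4k+3}\le\tau,\qquad |DP|+|D^2P|\lesssim1.\tag{B.2}$$

**Step 2: preimages of balls.** Fix $x\in B_0$. There is a $j$-dimensional subspace $V\subset\ker DP(x)$ on which all nonfree coordinates, except possibly one, vanish. This is trivial if $m<d$ or $m=n$. If $d\le m<n$, restrict $DP(x)$ to the span of the free directions and one other coordinate direction. The kernel of this restriction has dimension at least $m+1-d=j$.

Put $\omega_i=-1$ if the $i$th edge of $B_0$ contains $1$, and $\omega_i=1$ otherwise. The set

$$V^+=\{v\in V:\ |v|\le\sqrt\tau,\ \ \omega_iv_i\ge0\text{ for every nonfree }i\}$$

is a ball or half-ball in $V$. Define

$$T=x+V^++\prod_{i=1}^n\omega_i[\tau,2\tau].$$

Since $\sqrt\tau+3\tau\le\rho$ for small $h$, we have $T\subset U$. The last summand contains a translate of a ball of radius $\tau/2$ in $V^\perp$. Hence

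$$|T|\gtrsim\tau^{j/2}\tau^{n-j}=\tau^dh^k.$$

Because $V\subset\ker DP(x)$ and $D^2P$ is bounded, Taylor's formula gives $P(T)\subset B(P(x),K_1\tau)$ for a constant $K_1\ge1$.

**Step 3: the exceptional set of one cube.** Apply Lemma B.2 to $(U,P|_U,P(B_0))$, with radius $K_1\tau$, $R\asymp\rho$, and $t\asymp h^k$. These triples belong to one semialgebraic family, parametrized by the boxes and the coefficients of $P$. By (B.2), $Q(B_0)\subset P(B_0)+[-K_1\tau,K_1\tau]^d$.

Put $\eta=\tau/\rho$. Let $X_{B_0}$ be the union of the set given by Lemma B.2 and $P(\{z\in B:J_P\le\eta\})$. By Lemma B.3,

$$|X_{B_0}|\lesssim\tau\rho^{d-1}.\tag{B.3}$$

For every Borel $E\subset Q(B_0)\setminus X_{B_0}$, we have

$$|P^{-1}(E)\cap U|\gtrsim h^k|E|,\qquad J_P>\eta\ \text{ on }P^{-1}(E)\cap U.\tag{B.4}$$

**Step 4: from $P$ back to $Q$.** Fix such an $E$. For a set $I$ of $d$ coordinates, let $D_I$ denote the derivative in those coordinates. By the Cauchy–Binet formula and the pigeonhole principle, there are $I$ and a Borel set $W\subset P^{-1}(E)\cap U$ such that

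$$|W|\gtrsim|P^{-1}(E)\cap U|,\qquad |\det D_IP|\gtrsim\eta\ \text{ on }W.$$

Freeze the other $k$ coordinates at a value $y$ and work in the resulting $d$-dimensional slice. For $z$ in the slice $W_y$, put $A=D_IP(z)$. Cramer's rule gives $\|A^{-1}\|\lesssim1/\eta$. The ball $B(z,\tau)$ of the slice lies in $B$, and on this ball (B.2) gives

$$\|A^{-1}(D_IP-A)\|+\|A^{-1}(D_IQ-A)\|\lesssim\tau/\eta=\rho.$$

Thus $P$ is injective on $B(z,\tau)$. The map $\zeta\mapsto\zeta-A^{-1}(Q(\zeta)-P(z))$ has Lipschitz constant $O(\rho)$ there and moves $z$ by $O(\tau^2/\eta)=O(\rho\tau)$. It is therefore a contraction of $B(z,\tau/2)$ into itself. Its fixed point $z'$ satisfies

$$Q(z')=P(z),\qquad 0<|\det D_IQ(z')|\le2|\det D_IP(z)|.$$

The assignment $z\mapsto z'$ is injective. Indeed, $z_1'=z_2'$ forces $P(z_1)=P(z_2)$ and $|z_1-z_2|\le\tau$, so $z_1=z_2$. Using the area formula first for $P$ and then for $Q$, we obtain

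$$|W_y|=\int_E\sum_{\substack{z\in W_y\\P(z)=q}}\frac{1}{|\det D_IP(z)|}\,dq\le2\int_E\sum_{\substack{z\in W_y\\P(z)=q}}\frac{1}{|\det D_IQ(z')|}\,dq\le2\,|Q^{-1}(E)_y|.$$

Integrating in $y$ and using (B.4) gives $|Q^{-1}(E)|\gtrsim h^k|E|$.

**Step 5: summation.** Let $X_h$ be the union of all the sets $X_{B_0}$. By (B.3),

$$|X_h|\lesssim\sum_{m=0}^n\rho_m^{-(m-d+1)}\tau_m.$$

For $m<d$, the summand is at most $\tau_m=h$. For $m\ge d$, we have

$$\frac{m-d+1}{2k+2}\le\frac{j_m}{2k},$$

because $j_m=m-d+1$ when $m<n$, and both sides equal $1/2$ when $m=n$. The summand is then $\lesssim\tau_m^{1-j_m/(2k)}=h$. Hence $|X_h|\lesssim h$.

Finally, split a Borel set $E\subset Q(\Lambda)\setminus X_h$ into disjoint Borel pieces, each contained in one $Q(B_0)$. Their preimages are disjoint, so summing the estimate of Step 4 proves (B.1). □

### B.5 Proof of Theorem 7: Optimal Global Rate

*Proof.* Estimate (2) is Theorem 5 with the exponent $\gamma=1/(k+1)$ from Theorem 6.

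For optimality, take the uniform density on $[0,1]^n$ and

$$Q(\lambda)=(\lambda_1,\dots,\lambda_{d-1},\ \lambda_d+\dots+\lambda_n).$$

Then $\pi_{\rm pred}(q)=q_d^k/k!$ on $[0,1]^d$. Let $\pi_{\rm obs}=\pi_{\rm pred}$, $C=2$, and $c=1$. Use the perturbation (A.2) on $E=[0,1]^{d-1}\times[0,\tau]$. For every $s$,

$$\varepsilon_s\asymp\tau^{k+1/s},\qquad\|\widetilde\pi_{\rm up}-\pi_{\rm up}\|_{L^p(\Lambda)}\asymp\tau^{(k+1)/p}.\tag{B.5}$$

Take $s=p$ and let $\tau\to0$. □

### B.6 Proof of Theorem 9: Rates from Stronger Data Norms

We divide the data space according to the size of $\pi_{\rm pred}$.

*Proof.* Let $E_t=\{q\in\mathcal D:\pi_{\rm pred}(q)<t\}$. Theorem 6 gives $|E_t|^{k+1}\lesssim|Q^{-1}(E_t)|\le Mt|E_t|$, so $|E_t|\lesssim t^{1/k}$. By (A.1),

$$\|\widetilde\pi_{\rm up}-\pi_{\rm up}\|_{L^p(\Lambda)}^p\le M^{p-1}\int_{\{\pi_{\rm pred}>0\}}\pi_{\rm pred}\min\{C,e/\pi_{\rm pred}\}^p\,dq.$$

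The set $E_t$ contributes $\lesssim t^{1+1/k}$. By Hölder's inequality, $E_{2t}\setminus E_t$ contributes $\lesssim t^\beta\varepsilon_s^p$, where $\beta=1-p+(1-p/s)/k$ has the sign of $\theta_s-1$.

If $\beta<0$, summing the dyadic shells above $t$ gives the bound $t^{1+1/k}+t^\beta\varepsilon_s^p$. The choice $t=\varepsilon_s^{k/(k+1/s)}$ makes both terms equal to $\varepsilon_s^{p\theta_s}$.

If $\beta>0$, the shells below $1$ sum to $O(\varepsilon_s^p)$. The set $\{\pi_{\rm pred}\ge1\}$ has measure at most one and also contributes $O(\varepsilon_s^p)$.

By (B.5), no exponent above $\theta_s$ is possible. Multiplying a fixed perturbation (A.2) by a small constant excludes exponents above one. □

## APPENDIX C. PROOF OF THE SMOOTHNESS THRESHOLD

### C.1 Proof of Theorem 10(i): Above the Threshold

By Theorem 5, it suffices to prove (1) for some $\gamma=\gamma(n,d,\alpha)>0$. Points where two singular values of the derivative are small have a small image. Elsewhere, we straighten $d-1$ components of $Q$ and apply Lemma B.1 to the last.

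*Proof.* As in Appendix B.3, assume that $\Lambda=[0,1]^n$ and $\|Q\|_{C^\alpha}\le1$. Let $1/\rho\ge2$ be an integer, and put $\eta=\rho^{\alpha-1}$ and $\delta=\rho^\alpha$. For $x\in\Lambda$, let $I=I(x)=\{i:\delta\le x_i\le1-\delta\}$. Write $\sigma_1\ge\dots\ge\sigma_d$ for singular values, padded with zeros. Call $x$ *degenerate* if $\sigma_{d-1}(D_IQ(x))\le\eta$.

**Degenerate points.** Round the coordinates of $x$ outside $I$ to $0$ or $1$. This gives a point $\bar x$ on a face of dimension $|I|$, with

$$|Q(x)-Q(\bar x)|\lesssim\delta,\qquad |DQ(x)-DQ(\bar x)|\lesssim\delta^{\min\{1,\alpha-1\}}\le\eta.$$

Divide each face into cubes of side $\rho$. On the cube containing $\bar x$, let $P$ be the Taylor polynomial of degree $\lceil\alpha\rceil-1$, at the center, of the restriction of $Q$ to the face. If $x$ is degenerate, then $\sigma_{d-1}(DP(\bar x))\lesssim\eta$, and $Q(x)=P(\bar x)+\eta v$ for some $|v|\lesssim\rho$.

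At $(\bar x,v)$, the polynomial map $\widehat P(z,v)=P(z)+\eta v$ satisfies

$$J_{\widehat P}^2=\prod_{i=1}^d\big(\sigma_i(DP(\bar x))^2+\eta^2\big)\lesssim\eta^4.$$

By Lemma B.3, each cube accounts for values of measure $\lesssim\eta^2\rho^d$. There are $O(\rho^{-n})$ cubes, so the image of the degenerate points has measure $\lesssim\rho^a$, where $a=2\alpha-2-k>0$.

**Nondegenerate points.** Put $\xi=\eta^{d-1}$. At a nondegenerate $x$, some minor of $D_IQ(x)$ of order $d-1$ has modulus $\gtrsim\xi$. After reordering coordinates, write points as $(u,y)\in\mathbb R^{d-1}\times\mathbb R^{k+1}$, with $x=(u_0,y_0)$ and $Q=(Q',Q_d)$. Here the $u$-coordinates belong to $I$, and $A=D_uQ'(x)$ satisfies $\|A^{-1}\|\lesssim1/\xi$.

Let $\ell=c_1\delta\xi^2$ and $\ell'=c_2\xi\ell$, with small constants $c_1,c_2$. Let $G=B(Q'(x),\ell')$. Let $Y\subset[0,1]^{k+1}$ be a cube of side $2\ell'$ containing every point of $[0,1]^{k+1}$ within distance $\ell'$ of $y_0$. Since $\ell\le\delta$, the set $B(u_0,\ell)\times Y$ lies in $\Lambda$. Since $\alpha>3/2$, the derivative $DQ$ is $1/2$-Hölder, so $\|A^{-1}(D_uQ'-A)\|\le1/2$ on that set.

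For $(q',y)\in G\times Y$, the map $u\mapsto u-A^{-1}(Q'(u,y)-q')$ is therefore $1/2$-Lipschitz on $B(u_0,\ell)$, and it moves $u_0$ by at most $\ell/2$. It has a unique fixed point $u(q',y)$ in this ball, and $u$ is $O(1/\xi)$-Lipschitz. Put $\Psi(q',y)=(u(q',y),y)$. By uniqueness, the image $N_x$ of $\Psi$ contains $\Lambda\cap B(x,c_3\ell')$ for a constant $c_3>0$. The inverse of $\Psi$ is $(Q',y)$, which is $O(1)$-Lipschitz.

We have $Q\circ\Psi(q',y)=(q',g_{q'}(y))$, where $g_{q'}$ is $O(1/\xi)$-Lipschitz on $Y$. Apply Lemma B.1 for each $q'$ and integrate over $G$ using Hölder's inequality:

$$|E\cap Q(N_x)|\lesssim\xi^{-1}|\Psi^{-1}(Q^{-1}(E))|^{1/(k+1)}\lesssim\xi^{-1}|Q^{-1}(E)|^{1/(k+1)}.$$

**Conclusion.** A maximal $c_3\ell'$-separated set of nondegenerate points has $O(\ell'^{-n})$ elements, and the corresponding sets $N_x$ cover all nondegenerate points. Since $\xi$ and $\ell'$ are comparable to fixed powers of $\rho$, there is $b=b(n,d,\alpha)>0$ such that

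$$|E|\lesssim\rho^a+\rho^{-b}|Q^{-1}(E)|^{1/(k+1)}$$

for all Borel $E\subset Q(\Lambda)$. Optimizing in $\rho$ gives (1) with $\gamma=a/((k+1)(a+b))$. □

### C.2 Proof of Theorem 10(ii): Below the Threshold

Following the idea of [16], we map cubes of very small total volume onto a fixed fraction of a square and send everything else to line segments. We then perturb the map so that a predicted density exists, and combine infinitely many such maps.

*Proof.* Put $m=k+2$, so that $2\alpha<m$.

**Step 1: a singular block.** For an integer $b$, divide $[0,1]^m$ into congruent cells of side $4\beta=1/\lceil b^{2/m}\rceil$. Since $\beta\ge b^{-2/m}/8$, we can fix $b$ so large that $b\beta^\alpha\ge2$. Select $b^2$ cells, and let $B_i$ be the concentric closed cube of side $\beta$ in the $i$th. Put $\kappa=b^2\beta^m$, so that $\kappa\le4^{-m}$.

Enumerate $\{0,1/b,\dots,(b-1)/b\}^2$ as $c_1,\dots,c_{b^2}$. Let $\psi=\sum_i\chi_ic_i$, where $\chi_i\ge0$ is smooth, equals one on $B_i$, and is supported in the interior of its cell. Let $\phi$ be a smooth map into $[0,\infty)^2$, supported in $(0,1)^m$, with $\phi(y)=(y_1,y_2)$ on $[1/4,3/4]^m$.

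Let $T_i$ be the positive homothety from $[0,1]^m$ onto $B_i$. For a word $\mathbf i=(i_1,\dots,i_l)$, write $T_{\mathbf i}=T_{i_1}\circ\dots\circ T_{i_l}$. Define

$$g_N=\sum_{l=0}^{N-1}b^{-l}\sum_{|\mathbf i|=l}\psi\circ T_{\mathbf i}^{-1}+b^{-N}\sum_{|\mathbf i|=N}\phi\circ T_{\mathbf i}^{-1}.$$

The terms of level $l$ have disjoint supports, so their sum has $C^\alpha$ norm $\lesssim(b\beta^\alpha)^{-l}\le2^{-l}$. Thus $\|g_N\|_{C^\alpha}\lesssim1$ uniformly in $N$.

Let $F$ and $H$ be the unions, over $|\mathbf i|=N$, of $T_{\mathbf i}([0,1]^m)$ and $T_{\mathbf i}([1/4,3/4]^m)$, respectively. Then $|F|=\kappa^N$. On a cube $T_{\mathbf i}([0,1]^m)$ of level $l$, the terms of lower level add up to the constant $c_{\mathbf i}=\sum_{t=1}^lb^{1-t}c_{i_t}$. This has two consequences.

- Outside $F$, the values of $g_N$ lie in a finite union $\Gamma$ of segments. Indeed, consider the deepest cube containing a given point, and recall that the image of $\psi$ is a finite union of segments.
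- The cubes of $H$ are mapped affinely onto the disjoint squares $c_{\mathbf i}+b^{-N}[1/4,3/4]^2$. These squares have total area $1/4$, and Lebesgue measure on $H$ pushes forward to the constant density $2^{2-m}\kappa^N$ on them.

**Step 2: a block with a density.** Let $\zeta\ge0$ be a smooth function on $\mathbb R^m$ that is positive exactly on $O=(0,1)^m\setminus H$. Put

$$G_N(y)=g_N(y)+\zeta(y)(Zy+v),\qquad Z\in\mathbb R^{2\times m},\quad v\in\mathbb R^2.$$

For fixed $y\in O$, the affine map $(Z,v)\mapsto DG_N(y)$ is surjective, as one sees by taking $v=-Zy$. By Fubini's theorem, for almost every $(Z,v)$ the derivative $DG_N$ has rank two a.e. on $O$. It also has rank two a.e. on $H$. For such $(Z,v)$, the push-forward under $G_N$ of Lebesgue measure on the cube has a density $\varrho_N$.

Choose such a pair with positive entries, so small that $\|G_N-g_N\|_{C^\alpha}\le1$ and that $G_N$ maps the complement of $F$ into a neighborhood of $\Gamma$ of area at most $1/8$. Then $G_N$ is smooth, vanishes outside $(0,1)^m$, and takes values in $[0,\infty)^2$.

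Removing that neighborhood from $g_N(H)$ leaves a set of area at least $1/8$ whose preimage lies in $F$. By Markov's inequality, this set has a Borel subset $E_N$ with $|E_N|\ge1/16$ on which

$$2^{2-m}\kappa^N\le\varrho_N\le16\kappa^N\quad\text{a.e.}\tag{C.1}$$

**Step 3: a single map.** For $j\ge1$, let

$$A_j=2^{-j(\alpha+1)}\begin{pmatrix}1&1\\2^{-j}&2^{1-j}\end{pmatrix},\qquad g(y)=\sum_{j\ge1}A_j\,G_{j^2}(2^jy_1-1,y_2,\dots,y_m).$$

The $j$th term is supported in the slab $2^{-j}\le y_1\le2^{1-j}$ and has $C^\alpha$ norm $\lesssim2^{-j}$. Hence $g\in C^\alpha$. The values of the $j$th term lie in the sector $2^{-j}q_1\le q_2\le2^{1-j}q_1$, and these sectors have disjoint interiors. The push-forward of Lebesgue measure on $[0,1]^m$ under $g$ therefore has a density, equal to $2^{-j}\varrho_{j^2}(q)/\det A_j$ at $A_jq$ for a.e. $q\in[0,\infty)^2$.

Define $Q(x,y)=(x,g(y))$ on $[0,1]^{d-2}\times[0,1]^m$, with the uniform initial density. For $E_j'=[0,1]^{d-2}\times A_jE_{j^2}$, estimate (C.1) gives

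$$\nu_p(E_j')^{1/p}=\kappa^{j^2}\,2^{O(j)},\qquad \mu_p(E_j')^{1/p}=\kappa^{j^2/p}\,2^{O(j)}.$$

Thus $\Omega_p(\varepsilon)\ge\varepsilon^{1/p+o(1)}$ along a sequence $\varepsilon\to0$. Theorem 3, with $\pi_{\rm obs}=\pi_{\rm pred}$, $C=2$, and $c=1$, now excludes every exponent greater than $1/p$. □
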